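\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Hold}{\mathrm{Hold}}
\newcommand{\Miss}{\mathrm{Miss}}
\begin{document}

\title{Sublinear Time Algorithm for Projective Clustering with a Nearly Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Projective clustering asks for $k$ flats of dimension $j$ that minimize the average squared distance to $n$ points in $\mathbb{R}^d$. Ding and Xu gave a $(1+\epsilon)$-approximation that discards $\gamma n$ outliers and takes $2^{\poly(kj/(\epsilon\gamma))}nd$ time. We achieve the same guarantee in time
$$(2kj/\epsilon)^{O(kj/\epsilon^2)}\cdot\gamma^{-k(j+1)-2}\cdot d.$$
This bound does not involve $n$, its exponent is linear in $kj$, and it is a polynomial in $1/\gamma$ whose degree does not depend on $\epsilon$. For constant $\epsilon$, we show that both exponents are optimal up to a $\log\log$ factor under the randomized Exponential Time Hypothesis. In particular, the degree in $1/\gamma$ must be $\Omega(kj/\log\log(1/\gamma))$, even if a factor $2^{\poly(kj)}$ and an exponential approximation ratio are allowed. The algorithm extends to the $L_\tau$ sense for every $1\le\tau<\infty$. Our main tools are scaled frames, short descriptions of flats, and an encoding of 3SAT by prefix constraints.
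\end{abstract}

\section{Introduction}

In projective clustering we summarize a set $P$ of $n$ points in $\mathbb{R}^d$ by $k$ affine subspaces of dimension $j$, called $j$-flats, and charge each point its squared distance to the nearest one. The case $j=0$ is $k$-means, and $k=1$ is principal component analysis. We study arbitrary $k,j\geq 1$ and arbitrary real points in the model of Ding and Xu \cite{DX}: a $\gamma$ fraction of the points may be left out, and the benchmark is the optimum on all points. Our aim is to determine how the running time must depend on $k$, $j$ and $\gamma$.

\noindent\textbf{Previous results:} Deshpande {\em et al.} \cite{DRVW} gave a PTAS with running time $d(n/\epsilon)^{O(kj^3/\epsilon)}$ in our notation. The dimension can be reduced to $\poly(kj/\epsilon)$ \cite{DV,FSS}. Near linear time schemes are known for lines \cite{DV,FL} and for points on a polynomial integer grid \cite{VX}, but small core-sets do not exist even for two planes in $\mathbb{R}^3$ \cite{H}. For arbitrary inputs, Feldman and Langberg \cite{FL} obtain ratio $1+\epsilon$ in near linear time with $O(k\log n)$ flats. Ding and Xu \cite[Theorem 3]{DX} use exactly $k$ flats, $\gamma n$ outliers, and $2^{\poly(kj/(\epsilon\gamma))}nd$ time. Ding \cite{D} later developed sublinear time algorithms for related problems with outliers, including fitting a single flat.

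\noindent\textbf{Relations with exact covering:} Deciding whether the optimum is zero is NP-hard \cite{MT}, even for two hyperplanes \cite{BFG}, and this excludes every approximation ratio in polynomial time. However, covering by $k$ hyperplanes takes only $k^{O(dk)}n^{O(1)}$ time \cite{LM}, so such instances cannot exclude a $2^{\poly(kj)}n^{O(1)}$ time approximation. Bentert {\em et al.} \cite{BFG} solve projective clustering exactly in $n^{O(dk(j+1))}$ time, and rule out $n^{o(k)}$ time under the Exponential Time Hypothesis (ETH). That lower bound concerns exact solutions.

\section{Main Results and Techniques}

Let $\|p,F\|$ be the distance from $p$ to a flat $F$, and let $\pi_F$ be the orthogonal projection onto $F$. For $\mathbb{F}=(F_1,\dots,F_k)$ put $\|p,\mathbb{F}\|=\min_i\|p,F_i\|$. For a set $C$ with positive weights $w_p$, which are $1$ by default, put $\cost(C,\mathbb{F})=\sum_{p\in C}w_p\|p,\mathbb{F}\|^\tau$. The main case is $\tau=2$.

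\begin{definition}[$(\epsilon,\gamma)$-Solution]
\label{def-sol}
Let $Opt$ be the minimum of $\cost(P,\mathbb{F})/n$ over all $k$-tuples of $j$-flats. Such a tuple $\mathbb{G}$ is an $(\epsilon,\gamma)$-solution if some $P'\subseteq P$ with $|P'|\ge(1-\gamma)n$ satisfies $\cost(P',\mathbb{G})/|P'|\le(1+\epsilon)Opt$.
\end{definition}

Point sets may contain repetitions. We allow flats of dimension below $j$, since they can be enlarged at the end. Hidden constants depend only on $\tau$. Throughout,
$$K=k(j+1),\qquad \kappa=2kj/\epsilon,\qquad
s=\begin{cases}\Theta(j/\epsilon^2)&\text{if }1\le\tau\le2,\\ \Theta(j^3/\epsilon^2)&\text{if }\tau>2.\end{cases}$$
Upper bounds are for a real RAM with powers and singular value decomposition (SVD). In their proofs we assume that $\epsilon$ is below a small constant and obtain ratio $1+O(\epsilon)$, which suffices after rescaling $\epsilon$.

\subsection{Main Results}

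\begin{itemize}
\item \textbf{General $(k,j)$-projective clustering:} An $(\epsilon,\gamma)$-solution can be computed from a uniform sample in $\kappa^{O(kj/\epsilon^2)}\gamma^{-K-2}d$ time (Theorem \ref{the-main}). With no outliers, ratio $1+\epsilon$ takes $\kappa^{O(kj/\epsilon^2)}n^{K+2}d$ time (Theorem \ref{the-frame}).

\item \textbf{Nearly matching lower bounds:} For constant $\epsilon$ our time is $(2kj/\gamma)^{O(kj)}d$. Under randomized ETH, the exponent cannot be lowered to $o(kj/\log\log(kj/\gamma))$. The lower bound on the degree in $1/\gamma$ survives a doubly exponential factor $2^{2^{(kj)^c}}$ (Theorem \ref{the-lower}). Thus the outliers in the theorem of \cite{DX} cannot be removed while keeping a factor $2^{\poly(kj/\epsilon)}$. For constant $\epsilon$, our sample size is also optimal up to a logarithm (Proposition \ref{pro-sample}).

\item \textbf{$L_\tau$ sense projective clustering:} The same bounds hold for $1\le\tau\le2$. For $\tau>2$ the first factor becomes $\kappa^{O(kj^3/\epsilon^2)}$, and the degree in $1/\gamma$ is unchanged. The lower bounds hold for every $\tau$.
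\end{itemize}

\noindent\textbf{Comparisons with previous results:} Relative to \cite{DX}, the factor $n$ disappears, the dependence on $1/\gamma$ drops from exponential to polynomial, and the exponent becomes linear in $kj$. Independence of $n$ alone is implicit in the robust medians of \cite{FL}. But solving the sample by \cite{DRVW} gives degree $O(kj^3/\epsilon)$ in $1/\gamma$, and solving it by \cite{FSS,BFG} gives degree $O(k^2j^2/\epsilon^2)$. Our contributions are the degree $O(kj)$, obtained together with the small first factor, and the proof that both are nearly optimal.

The lower bounds concern growing $k$ and $j$, and their instances have large coordinates. They do not exclude a smaller degree for fixed $k$ and $j$. The $\log\log$ gap remains open. We also do not claim that $1/\epsilon^2$ is optimal; for $k$-means the exponent $\tilde O(k/\epsilon)$ is achievable \cite{FMS} and conditionally almost tight \cite{KM}.

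\subsection{Key Techniques}

We guess only $j+1$ points of each cluster, each with a scale. These {\em frames} bound the cost of every input point in every solution that passes close to them. For such solutions, importance sampling \cite{LS,FL} reduces the input to $\poly(kj/\epsilon)$ points, although no core-set exists for all solutions. Adding the frames to the sample with small weights forces a good solution to pass close to them. A nearly optimal flat has a {\em short description} by $s$ points, so the search that depends on $\epsilon$ runs on the small sample only. Short descriptions also make the sample sizes independent of $d$.

For the lower bound, we read the coefficients of the hyperplanes as strings of digits. Covering a point then means that one of several coefficients starts with a prescribed prefix. We show that $O(\log L)$ coefficients can be forced to select an arbitrary word of $L$ bits by $2^{O(L)}$ points. A dense graph made of induced matchings lets us use $\Theta(kj)$ coefficients without interference.

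\section{Frame Lemma and Sampling Lemma}

Both lemmas in this section adapt standard arguments. The first uses a basis of maximum volume, as in \cite{AK}. The second is a sample compression bound in the style of \cite{LW}.

\subsection{Frame Lemma}

\begin{lemma}[Frame Lemma]
\label{lem-frame}
Let $C$ be a nonempty finite set and $F$ a $j$-flat. For $p\in C$, let $r_p>0$ satisfy $\|p,F\|\le r_p$. There are $a_0,\dots,a_j\in C$ such that every $p\in C$ has coefficients $\alpha_0,\dots,\alpha_j$ with
$$\sum_l\alpha_l=1,\qquad |\alpha_l|r_{a_l}\le r_p,\qquad \pi_F(p)=\sum_l\alpha_l\pi_F(a_l).$$
These coefficients satisfy $\|p-\sum_l\alpha_la_l\|\le(j+2)r_p$.
\end{lemma}
\begin{proof}
The vectors $v_p=(\pi_F(p),1)/r_p$ span a space of dimension at most $j+1$. Among them choose a basis $(v_{a_l})$ of maximum volume. By Cramer's rule, $v_p=\sum_l\beta_lv_{a_l}$ with $|\beta_l|\le1$. Put $\alpha_l=\beta_lr_p/r_{a_l}$. If the basis is short, repeat a point with coefficient zero. The last claim follows from
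$p-\sum_l\alpha_la_l=(p-\pi_F(p))-\sum_l\alpha_l(a_l-\pi_F(a_l))$.
\qed
\end{proof}

\subsection{Sampling Lemma}

\begin{lemma}[Sampling Lemma]
\label{lem-sample}
Let $x_1,\dots,x_m$, $m\ge3$, be independent copies of a random point $x$. Let $B$ be a finite set of labels. Fix a rule that maps $t$ points and a label to a function with values in $[0,1]$. Put $\Lambda=\ln(m^t|B|/\delta)$, where $0<\delta<1$. With probability at least $1-\delta$, every function $f$ obtained from $t$ of the sample points and a label satisfies
$$(1-\epsilon)\,\mathbb{E}f(x)\le\frac1m\sum_{i=1}^mf(x_i)+\frac{2\Lambda}{\epsilon m}.$$
\end{lemma}
\begin{proof}
Fix the $t$ indices and the label, and condition on those points. This determines $f$. The sum $X$ of $f$ over the other sample points has independent terms and mean $\mu\ge m\mathbb{E}f-t$. By convexity,
$\mathbb{E}e^{-\epsilon X}\le e^{-(1-e^{-\epsilon})\mu}\le e^{-\epsilon(1-\epsilon)\mu}$.
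Markov's inequality gives $\Pr[X<(1-\epsilon)\mu-\Lambda/\epsilon]\le e^{-\Lambda}$. Take a union bound over the $m^t|B|$ choices and use $t\le\Lambda$.
\qed
\end{proof}

\section{Short Descriptions of Flats}

We use the following extension, due to Cohen, Nelson and Woodruff, of the sparsification theorem of \cite{BSS}.

\begin{lemma}[\cite{CNW}, Section 4]
\label{lem-cnw}
Suppose finitely many vectors satisfy $\sum_pv_pv_p^T\preceq I$ and $\sum_p\|v_p\|^2\le R$, where $R\ge1$. For $0<\epsilon<1/2$ there are numbers $c_p\ge0$, of which $O(R/\epsilon^2)$ are nonzero, such that $\sum_p(c_p-1)v_pv_p^T$ has operator norm at most $\epsilon$.
\end{lemma}

\begin{lemma}[Short Descriptions]
\label{lem-short}
For every $N\ge\kappa$ there is a deterministic decoder that maps $s$ weighted points and one of $N^{O(s)}$ labels to a $j$-flat in $\poly(s)d$ time, with the following property. Every nonempty weighted set $C$ of at most $N$ points contains $s$ points, possibly repeated, which for some label decode to a flat $G$ with $\cost(C,G)\le(1+O(\epsilon))\min_F\cost(C,F)$.
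\end{lemma}

We prove the case $\tau\le2$ here and the case $\tau>2$ in Section \ref{sec-tau}. The regularized normalization below comes from work on projection-cost preserving sampling \cite{CEM,CMM}.

\begin{proof}[for $1\le\tau\le2$]
A label consists of integers $b_1,\dots,b_s\in[0,6N^2/\epsilon^3]$. The decoder uses an SVD to return a flat $G$ minimizing $\sum_ib_iw_{p_i}^{2/\tau}\|p_i,G\|^2$. Let $F$ be optimal for $C$, with cost $Z$. If $Z=0$, take at most $j+1$ points spanning $\aff(C)$ and all $b_i=1$. Assume now that $Z>0$.

\emph{Reduction to squares.} Define
$$y_p=\frac{w_p\|p,F\|^\tau}{Z}+\frac\epsilon N,\qquad r_p=\Big(\frac{y_pZ}{w_p}\Big)^{1/\tau},\qquad \omega_p=w_pr_p^{\tau-2}.$$
Put $U=\sum_pw_pr_p^\tau\le(1+\epsilon)Z$ and $q(G)=\sum_p\omega_p\|p,G\|^2$. Since $\|p,F\|\le r_p$, we have $q(F)\le U$. Jensen's inequality with probabilities $w_pr_p^\tau/U$ gives $\cost(C,G)\le U(q(G)/U)^{\tau/2}$. So it suffices to obtain $q(G)\le(1+O(\epsilon))U$.

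\emph{Choice of the description.} For the analysis, put the origin at the $\omega$-weighted mean. Let $\Sigma=\sum_p\omega_ppp^T$ and $\lambda=U/(j+1)$, and set
$$M=\mathrm{diag}\Big(\Sigma+\lambda I,\ \sum_p\omega_p\Big),\qquad v_p=\sqrt{\omega_p}\,M^{-1/2}(p,1).$$
The eigenvalues of $\Sigma$ after the largest $j$ sum to $\min_Gq(G)\le U$. Hence $\sum_pv_pv_p^T\preceq I$ has trace at most $1+j+U/\lambda=2(j+1)$.

Apply Lemma \ref{lem-cnw} to the vectors with $\|v_p\|^2\ge\epsilon/N$, and put $c_p=0$ for the others. At most $s$ of the $c_p$ are nonzero. From $c_p\|v_p\|^2\le1+\epsilon$ we get $c_p\le2N/\epsilon$. Also $y_p^{1-2/\tau}\in[1/2,N/\epsilon]$. We can therefore raise each nonzero $c_p$ by at most $\epsilon$ so that $b_p=2c_py_p^{1-2/\tau}/\epsilon$ is an integer, and then $b_p\le6N^2/\epsilon^3$. The numbers $b_pw_p^{2/\tau}$ are proportional to $c_p\omega_p$. Thus the decoded flat $G$ minimizes $\sum_pc_p\omega_p\|p,G\|^2$.

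\emph{Quality.} Dropping short vectors, sparsifying and rounding each add at most $\epsilon$ to the norm of $\sum_p(c_p-1)v_pv_p^T$. For an affine function $\phi$ with unit gradient, write $A(\phi)=\sum_p\omega_p\phi(p)^2$ and $\tilde A(\phi)=\sum_pc_p\omega_p\phi(p)^2$. The quadratic form $M$ has value $A(\phi)+\lambda$ on the coefficients of $\phi$, so
\begin{equation}
|\tilde A(\phi)-A(\phi)|\le3\epsilon(A(\phi)+\lambda).\label{for-spec}
\end{equation}
Let $V=\aff(F\cup G)$. We can write $\|x,F\|^2=\|x,V\|^2+\sum_t\phi_t(x)^2$ and $\|x,G\|^2=\|x,V\|^2+\sum_t\psi_t(x)^2$, each with at most $2j+1$ affine functions of unit gradient. The choice of $G$ gives $\sum_t\tilde A(\psi_t)\le\sum_t\tilde A(\phi_t)$. By (\ref{for-spec}),
$$(1-3\epsilon)\sum_tA(\psi_t)\le(1+3\epsilon)\sum_tA(\phi_t)+6\epsilon(2j+1)\lambda.$$
Adding $(1-3\epsilon)\sum_p\omega_p\|p,V\|^2$ to both sides yields $(1-3\epsilon)q(G)\le(1+3\epsilon)q(F)+12\epsilon U\le(1+15\epsilon)U$.
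\qed
\end{proof}

\section{Approximation Algorithm for Projective Clustering}

\subsection{Algorithm Outline}

Algorithm Frame-Search clusters $m$ points without outliers. It tries all frames, draws an importance sample for each choice, and decodes all short descriptions in that sample. Algorithm Projective-Clustering runs it on uniform samples whose size $m$ is nearly linear in $1/\gamma$.

\subsection{Frame Search Algorithm}

Let $N=\lceil\kappa^{c_1}\rceil$ for a sufficiently large constant $c_1$. We use the decoder of Lemma \ref{lem-short} with parameter $2N$.

\medskip
\noindent\textbf{Algorithm Frame-Search}
\newline\textbf{Input:} A set $Q$ of $m$ points, and $k,j,\epsilon$.
\newline\textbf{Output:} A $k$-tuple of $j$-flats.
\begin{enumerate}
\item For every choice of points $a_{il}\in Q$ and powers of two $t_{il}\in[1,2m]$, where $1\le i\le k$ and $0\le l\le j$, do the following.
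\begin{enumerate}
\item Record the candidate $\mathbb{A}=(\aff\{a_{i0},\dots,a_{ij}\})_{i\le k}$. If its cost on $Q$ is zero, return it. Otherwise put $\rho_{il}=(t_{il}\,\cost(Q,\mathbb{A})/m)^{1/\tau}$.
\item For each $p\in Q$, compute $\sigma(p)>0$ by least squares:
$$\sigma(p)^2=\min_i\ \min_{\alpha_0+\dots+\alpha_j=1}\Big(\Big\|p-\sum_l\alpha_la_{il}\Big\|^2+\sum_l\alpha_l^2\rho_{il}^2\Big).$$
\item Put $n_p=\lceil m\sigma(p)^\tau/\sum_{x\in Q}\sigma(x)^\tau\rceil$ and $W=\sum_pn_p\le2m$. Draw a set $S$ of $N$ independent points, choosing $p$ with probability $n_p/W$ and giving it weight $W/(Nn_p)$.
\item Form $S^+$ from $S$ by adding each $a_{il}$ with weight $\epsilon m/(Kt_{il})$. Record as a candidate every $k$-tuple of flats that can be decoded from $S^+$.
\end{enumerate}
\item Return the candidate of least cost on $Q$.
\end{enumerate}

\noindent\textbf{Running Time:} There are at most $(m\log_24m)^K$ choices in Step 1. Each gives $\kappa^{O(ks)}$ candidates. The total time is
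\begin{equation}
\kappa^{O(ks)}\,m^{K+1}(\log_2 4m)^{O(K)}\,d.\label{for-time}
\end{equation}

\begin{theorem}
\label{the-frame}
Algorithm Frame-Search takes $\kappa^{O(ks)}m^{K+2}d$ time. With probability at least $0.9$, its output has cost at most $1+O(\epsilon)$ times the optimum on $Q$.
\end{theorem}
\begin{proof}
The time bound follows from (\ref{for-time}) and the inequality $(\ln x)^a\le a^ax$ for $x,a\ge1$.

Let $\mathbb{F}$ be optimal for $Q$, with clusters $C_1,\dots,C_k$ and cost $Z$. If $Z=0$, some $\mathbb{A}$ has cost zero. Otherwise let $t_p$ be the least power of two that is at least $\max\{1,m\|p,\mathbb{F}\|^\tau/Z\}$, and put $r_p=(t_pZ/m)^{1/\tau}$. Then
$$t_p\le2m,\qquad\|p,\mathbb{F}\|\le r_p,\qquad\sum_pr_p^\tau\le3Z.$$
Apply Lemma \ref{lem-frame} to $(C_i,F_i)$ to obtain $a_{i0},\dots,a_{ij}$, and let $t_{il}=t_{a_{il}}$. For an empty cluster, copy both the flat and the frame of a nonempty one. We analyze the iteration with this choice.

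Lemma \ref{lem-frame} gives $Z\le\cost(Q,\mathbb{A})\le3(j+2)^\tau Z$. Thus $r_{a_{il}}\le\rho_{il}\le3(j+2)r_{a_{il}}$. Substituting the coefficients of that lemma into the definition of $\sigma$ gives $\sigma(p)^2\le9(j+2)^3r_p^2$, and so
\begin{equation}
\sum_{p\in Q}\sigma(p)^\tau\le3\big(3(j+2)^{3/2}\big)^\tau Z.\label{for-total}
\end{equation}

Put $\theta=(2K/\epsilon)^{1/\tau}$ and $H=6(3\theta(j+2)^2)^\tau=\kappa^{O(1)}$. Call a tuple $\mathbb{G}$ {\em anchored} if $\|a_{il},G_i\|\le\theta\rho_{il}$ for all $i$ and $l$. The tuple $\mathbb{F}$ is anchored.

\begin{claim}
If $\mathbb{G}$ is anchored, then $(W/n_p)\|p,\mathbb{G}\|^\tau\le HZ$ for every $p\in Q$.
\end{claim}
To see this, let $i$ and $\alpha$ attain $\sigma(p)$. The point $\sum_l\alpha_l\pi_{G_i}(a_{il})$ lies on $G_i$. By the triangle and Cauchy--Schwarz inequalities,
$$\|p,G_i\|\le\Big\|p-\sum_l\alpha_la_{il}\Big\|+\theta\sum_l|\alpha_l|\rho_{il}\le\theta\sqrt{j+2}\,\sigma(p).$$
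The claim follows from $W/n_p\le2\sum_x\sigma(x)^\tau/\sigma(p)^\tau$ and (\ref{for-total}).

By the claim, $\cost(S,\mathbb{F})$ has mean $Z$ and variance at most $HZ^2/N$. For large $c_1$, Chebyshev's inequality gives, with probability at least $0.95$,
\begin{equation}
\cost(S,\mathbb{F})\le(1+\epsilon)Z.\label{for-up}
\end{equation}
Next apply Lemma \ref{lem-sample} to the functions $f_{\mathbb{G}}(p)=\min\{1,W\|p,\mathbb{G}\|^\tau/(n_pHZ)\}$. The frames and the weights are fixed before $S$ is drawn. So a tuple decoded from $S^+$ is determined by $ks$ points of $S$ and one of $N^{O(ks)}$ labels, where the label also names any frame points used. For $\delta=0.05$ we have $\Lambda=O(ks\log N)$, and $2H\Lambda/(\epsilon N)\le\epsilon$ for large $c_1$. By the claim, the truncation at $1$ has no effect on anchored tuples. Hence, with probability at least $0.95$, every anchored $\mathbb{G}$ decoded from $S^+$ satisfies
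\begin{equation}
(1-\epsilon)\cost(Q,\mathbb{G})\le\cost(S,\mathbb{G})+\epsilon Z.\label{for-down}
\end{equation}

Assume both events. Let $S_i\subseteq S^+$ consist of the points of $S$ drawn from $C_i$ and the added points $a_{i0},\dots,a_{ij}$. Each added point costs at most $\epsilon Z/K$ with respect to its flat $F_i$. By (\ref{for-up}), $\sum_i\cost(S_i,F_i)\le(1+2\epsilon)Z$. Lemma \ref{lem-short} gives flats $G_i$, decoded from $S_i$, with
$$\sum_i\cost(S_i,G_i)\le(1+O(\epsilon))Z\le2Z.$$
The term of $a_{il}$ in this sum shows that $\|a_{il},G_i\|^\tau\le2Kt_{il}Z/(\epsilon m)\le(\theta\rho_{il})^\tau$. So $\mathbb{G}$ is an anchored candidate, and (\ref{for-down}) gives $\cost(Q,\mathbb{G})\le(1+O(\epsilon))Z$.
\qed
\end{proof}

\subsection{Algorithm for Projective Clustering}

\noindent\textbf{Algorithm Projective-Clustering}
\newline\textbf{Input:} A point set $P$, integers $k,j$, and $0<\epsilon,\gamma<1$.
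\newline\textbf{Output:} A $k$-tuple of $j$-flats.
\begin{enumerate}
\item Divide $\epsilon$ by a large constant. Put $m=\lceil c_2ks\,\epsilon^{-2}\gamma^{-1}\ln(\kappa/\gamma)\rceil$ for a large constant $c_2$.
\item Perform $\lceil10/\epsilon\rceil$ trials. In each, draw a set $Q$ of $m$ independent uniform points of $P$, and run Algorithm Frame-Search on $Q$.
\item Return the tuple whose cost on its own sample is least.
\end{enumerate}

\begin{theorem}[Main Theorem]
\label{the-main}
For every $P\subset\mathbb{R}^d$, Algorithm Projective-Clustering returns an $(\epsilon,\gamma)$-solution with probability at least $2/3$. It reads $O(ks\,\epsilon^{-3}\gamma^{-1}\log(\kappa/\gamma))$ points and takes $\kappa^{O(ks)}\gamma^{-K-2}d$ time. For $1\le\tau\le2$, this time is
$$(2kj/\epsilon)^{O(kj/\epsilon^2)}\cdot\gamma^{-k(j+1)-2}\cdot d.$$
\end{theorem}
\begin{proof}
We have $\kappa\le m\le\kappa^{O(1)}\gamma^{-1}\log(2/\gamma)$. The time bound follows from (\ref{for-time}) and $(\log(2/\gamma))^{O(K)}\le K^{O(K)}/\gamma$.

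The weights used in Frame-Search belong to a set of $O(m^2)$ numbers that does not depend on $Q$. Every candidate is therefore obtained, by a fixed rule, from $ks$ points of $Q$ and one of $m^{O(ks)}$ labels. We use Lemma \ref{lem-sample} in each trial with $\delta=\epsilon/100$, for the functions specified below. Here $\Lambda=O(ks\log m)$, so its additive term is at most $2\epsilon\gamma$ for large $c_2$. Its conclusion holds in all trials with probability at least $0.89$. Let $\mathbb{G}$ be the returned tuple, and let $x$ be uniform in $P$.

Suppose $Opt=0$. Then $\mathbb{G}$ has cost zero on its sample. Take the indicator functions of $\|x,\mathbb{G}\|>0$. The lemma shows that at most a fraction $2\epsilon\gamma/(1-\epsilon)\le\gamma$ of $P$ lies off the flats.

Suppose $Opt>0$. By Markov's inequality, the optimal tuple for $P$ has average cost at most $(1+\epsilon)Opt$ on a given $Q$ with probability at least $\epsilon/2$. Together with Theorem \ref{the-frame}, this shows that $\mathbb{G}$ has average cost at most $(1+O(\epsilon))Opt$ on its sample, except with probability $e^{-4.5}<0.02$. Put $T=2Opt/\gamma$ and take the functions $\min\{\|x,\mathbb{G}\|^\tau,T\}/T$. The lemma gives
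$$\mathbb{E}\min\{\|x,\mathbb{G}\|^\tau,T\}\le\frac{(1+O(\epsilon))Opt+2\epsilon\gamma T}{1-\epsilon}=(1+O(\epsilon))Opt\le\gamma T.$$
So $P'=\{p\in P:\|p,\mathbb{G}\|^\tau\le T\}$ has at least $(1-\gamma)n$ points. The other points contribute the largest possible value $T$ to the expectation. Hence the average cost on $P'$ is at most this expectation.
\qed
\end{proof}

\section{Lower Bounds for Projective Clustering}

Randomized ETH states that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in $O(2^{\delta N})$ time. In this section $N$ is the number of Boolean variables, and logarithms have base two. We translate 3SAT into constraints on strings, and then translate those into points.

\subsection{Prefix Formulas}

\begin{definition}[Prefix Formula]
The variables of a prefix formula range over finite binary strings. A literal $[\xi\sqsubseteq x]$ states that the fixed string $\xi$ is a prefix of the variable $x$. A clause is a disjunction of literals on distinct variables, and the formula is a conjunction of clauses.
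\end{definition}

Negation is not available. We replace it by two opposite unary codes, in the spirit of the opposite scales in \cite{H}, and by a dyadic decomposition as in \cite{BS}.

Fix $L=2^D$. A {\em bank} consists of $w=2(D+1)$ variables $x_\ell^+,x_\ell^-$, for $0\le\ell\le D$. For a binary word $b$, let $\#b$ be its integer value and $\bar b$ its bitwise complement. Its two codes are $e^+(b)=0^{\#b}1$ and $e^-(b)=0^{\#\bar b}1$. Given a word $v$ with $|v|\le L$, cut it from the left into blocks of length $2^\ell$ and ignore an incomplete remainder. Let $e_\ell^\pm(v)$ be the concatenation of the codes $e^\pm$ of these blocks.
\begin{itemize}
\item $\Hold(v)$ is the conjunction of the $w$ literals $[e^\pm_\ell(v)\sqsubseteq x_\ell^\pm]$. If it is true, we say that the bank holds $v$.
\item $\Miss(v)$ is the disjunction of the literals obtained from these by changing the last symbol of the string from $1$ to $0$. Empty strings are omitted.
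\end{itemize}

\begin{lemma}
\label{lem-bank}
If a bank holds $v$, then $\Miss(v)$ is false. If it holds a word $u$ of length $L$, then it holds every prefix of $u$, and $\Miss(v)$ is true for every other $v$ with $|v|\le L$.
\end{lemma}
\begin{proof}
Only the last assertion is not immediate. Consider the first position where $v$ differs from $u$. Take the largest $\ell$ such that this position lies in a complete block $b$ of $v$ of length $2^\ell$. Then $b$ is the last complete block of that length, since otherwise the enclosing block of length $2^{\ell+1}$ would be complete too. The earlier blocks of $u$ and $v$ agree, and the corresponding block $b'$ of $u$ differs from $b$. If $\#b'>\#b$, then $e^+(b')$ begins with $0^{\#b+1}$, so the literal of $\Miss(v)$ on $x_\ell^+$ is true. Otherwise $\#\bar b'>\#\bar b$, and the literal on $x_\ell^-$ is true.
\qed
\end{proof}

\begin{lemma}
\label{lem-sat}
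Let $L=2^D\ge\log N$ and $g=\lceil N/L\rceil$. In $2^{O(L)}$ time, a 3-CNF on $N$ variables can be converted to an equisatisfiable prefix formula. Its variables form $g$ banks of each of four colors, and each clause uses at most one bank of each color.
\end{lemma}
\begin{proof}
Split the Boolean variables into $g$ groups of size $L$, padding if necessary. Give each group one bank of each color. There are two kinds of clauses.
\begin{enumerate}
\item {\em Growth clauses.} For each group, each word $v$ with $|v|<L$, and all distinct colors $\alpha,\beta,\beta'$, include $\Miss_\alpha(v)\vee\lambda\vee\lambda'$ for every literal $\lambda$ of $\Hold_\beta(v0)$ and every literal $\lambda'$ of $\Hold_{\beta'}(v1)$.
\item {\em Test clauses.} Suppose a Boolean clause meets $h\le3$ groups. For all assignments $u_1,\dots,u_h\in\{0,1\}^L$ to these groups that falsify it, and all distinct colors $\alpha_1,\dots,\alpha_h$, include $\bigvee_t\Miss_{\alpha_t}(u_t)$. The $t$-th term uses a bank of the $t$-th group.
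\end{enumerate}
There are $O(g2^Lw^2+N^32^{3L})=2^{O(L)}$ clauses, with strings of length at most $L2^L$.

Given a satisfying Boolean assignment, let all four banks of each group hold its word $u$. We apply Lemma \ref{lem-bank}. In a growth clause, either $\Miss_\alpha(v)$ is true or one of $v0,v1$ is a prefix of $u$, so the clause is true. In a test clause, some $u_t$ differs from the word of its group, so that clause is true too.

Conversely, suppose the prefix formula is satisfied. In each group, we show by induction that for every length up to $L$ some word is held by at least three banks. All banks hold the empty word. Suppose three hold $v$, with $|v|<L$. For any $\beta\ne\beta'$, some bank $\alpha\notin\{\beta,\beta'\}$ holds $v$, so $\Miss_\alpha(v)$ is false. The growth clauses then force $\Hold_\beta(v0)$ or $\Hold_{\beta'}(v1)$. Thus either all four banks hold $v0$, or one does not and the other three hold $v1$.

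The resulting words of length $L$ form a Boolean assignment. Suppose it falsifies a clause. Each of the at most three groups involved has three banks holding its word, so we can choose one per group with distinct colors. The corresponding test clause is false, a contradiction.
\qed
\end{proof}

\subsection{From Prefix Formulas to Hyperplanes}

A matching is {\em induced} if no other edge of the graph joins two of its vertices. The next lemma is a bipartite form of a construction of Alon, Moitra and Sudakov \cite[Section 2.2]{AMS}. We include the argument to fix the parameters.

\begin{lemma}
\label{lem-match}
Let $q=8^h$ with $h\geq1$, and let $w\le q^{1/18}$. In $\poly(q)$ time one can build a bipartite graph with $q$ vertices on each side, together with at least $q^2/(4w)$ edge-disjoint induced matchings of size $w$.
\end{lemma}
\begin{proof}
Both sides are $\{1,\dots,8\}^h$. Join $x$ to $y$ if they agree in fewer than $h/4$ positions. By Markov's inequality there are at least $q^2/2$ edges. Greedily build a maximal binary linear code of length $h$ and distance at least $h/4$. The balls of radius $h/4$ around its words cover $\{0,1\}^h$, and each has at most $2^{0.82h}$ points. So the code has at least $2^{h/6}\ge w$ words.

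A codeword acts on an edge $(x,y)$ by exchanging $x_i$ and $y_i$ on its support. Take the images of an edge under codewords $c\ne c'$. The left end of one agrees with the right end of the other wherever $c$ and $c'$ differ, so these ends are not adjacent. Hence each orbit is an induced matching with one edge per codeword. Cutting the orbits into pieces of size $w$ wastes at most half of the edges.
\qed
\end{proof}

\begin{lemma}[Embedding Lemma]
\label{lem-embed}
Let the variables of a prefix formula $\Phi$ be the edges of a bipartite graph with $k$ vertices on each side. Suppose that the variables of every clause form an induced matching. For any integer $\Delta\ge1$, one can construct in $\poly(|\Phi|,k,\log\Delta)$ time a set of integer points in $\mathbb{R}^{2k}$, one per clause and $2k^3$ more, such that:
\begin{enumerate}
\item If $\Phi$ is satisfiable, some $k$ hyperplanes have every point within distance $1$.
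\item If some $k$ hyperplanes have every point within distance $\Delta$, then $\Phi$ is satisfiable.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $d=2k$. Use a coordinate $z_i$ for each left vertex $i$ and a coordinate $a_l$ for each right vertex $l$. Write $l\sim i$ for adjacency, and $x_{il}$ for the variable on that edge. Let $R$ bound the string lengths in $\Phi$, and define
$$E=d(kd+1)^d\Delta,\qquad M=24dE,\qquad\langle\xi\rangle=\sum_{t=1}^{|\xi|}\xi_tM^{-2-t}.$$

{\em Guard points.} For each $i$, number the coordinates other than $z_i$ by $e=1,\dots,d-1$. Put $S_e=M$ if coordinate $e$ is some $a_l$ with $l\sim i$, and $S_e=M^{R+5}$ otherwise. For $t=1,\dots,kd$, add the point with $z_i=0$ whose coordinate $e$ is $S_et^e$. These are the guards of $i$.

{\em Clause points.} For each literal $[\xi\sqsubseteq x_{il}]$ of a clause, put $a_l=M^{3+|\xi|}/2$ and $z_i=a_l\langle\xi\rangle$. Put $a_l=0$ and $z_i=M^{R+4}$ in all remaining coordinates. Because the matching is induced, for each such literal and any real numbers $X_{il'}$,
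\begin{equation}
z_i-\sum_{l'\sim i}X_{il'}a_{l'}=\tfrac12M^{3+|\xi|}\big(\langle\xi\rangle-X_{il}\big).\label{for-lit}
\end{equation}

{\em Part 1.} Given a satisfying assignment, put $X_{il}=\langle x_{il}\rangle\le2M^{-3}$ and take the hyperplanes $z_i=\sum_{l\sim i}X_{il}a_l$. The distance to such a hyperplane is at most the absolute residual of its equation. For a guard of $i$, the residual is at most $2k(kd)^{d-1}/M^2\le1$. For a true literal, (\ref{for-lit}) has absolute value at most $\frac12\sum_{t\ge0}M^{-t}\le1$.

{\em Part 2.} Fix $i$. One of the hyperplanes is within $\Delta$ of at least $d$ guards of $i$. Let $\nu$ be its unit normal and $\nu_0$ its constant term. The polynomial $\nu_0+\sum_{e=1}^{d-1}\nu_eS_et^e$ has absolute value at most $\Delta$ at $d$ distinct integers in $[1,kd]$. By Lagrange interpolation, its coefficients have absolute value at most $E$. In particular $|\nu_e|\le E/S_e\le1/(24d)$, so the $z_i$-coordinate of $\nu$ has square greater than $3/4$. Different $i$ therefore give different hyperplanes, and this accounts for all $k$ of them.

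Divide the equation of the $i$-th hyperplane by its $z_i$-coefficient. It becomes $z_i-\sum_{l\sim i}X_{il}a_l+\psi_i=0$, where $|X_{il}|\le2E/M$. The affine function $\psi_i$ has constant term at most $2E$ and other coefficients at most $2E/M^{R+5}$ in absolute value. Thus $|\psi_i|\le4E$ on all clause points. A clause point within $\Delta$ of this hyperplane consequently satisfies
\begin{equation}
\Big|z_i-\sum_{l\sim i}X_{il}a_l\Big|\le2\Delta+4E\le6E.\label{for-near}
\end{equation}
If the clause has no literal at $i$, the left side is at least $M^{R+4}-M^{R+3}>6E$. So it has a literal $[\xi\sqsubseteq x_{il}]$, and (\ref{for-lit}) and (\ref{for-near}) give
$$|\langle\xi\rangle-X_{il}|\le\tfrac14M^{-2-|\xi|}.$$
Say that $\xi$ {\em fits} $X_{il}$ when this holds. If two strings first disagree at a position $t$ present in both, their values differ by more than $\frac12M^{-2-t}$, so they cannot both fit. Hence the strings of $\Phi$ that fit $X_{il}$ are all prefixes of the longest one. Assign that string to $x_{il}$, or any string if none fits. Every clause now has a true literal.
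\qed
\end{proof}

\subsection{Lower Bounds on Time and Samples}

Here inputs are integer points of total bit length $I$, flats are output with rational coordinates, and time counts bit operations.

\begin{theorem}
\label{the-lower}
Assume randomized ETH. There is a constant $c>0$ such that the following holds for every $\tau\ge1$, even when $d=j+1=2k$ and the ratio $1+\epsilon$ in Definition \ref{def-sol} is relaxed to $2^n$. No algorithm finds a solution with probability $2/3$ in either of these times:
\begin{enumerate}
\item[(a)] $2^{2^{(kj)^c}}\cdot\gamma^{-c\,kj/\log\log(1/\gamma)}\cdot\poly(I)$, for all $\gamma\le1/4$;
\item[(b)] $(kj)^{c\,kj/\log\log(kj)}\cdot\poly(I)$, for all instances with $n,1/\gamma\le(kj)^{1/c}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a 3-CNF with a large number $N$ of variables, and a power of two $L$ with $\log N\le L\le N/\log^{40}N$. Apply Lemma \ref{lem-sat}. Let $q$ be the least power of $8$ with $q^2\ge4wg$. Then $q\ge\log^{20}N$, so $w\le q^{1/18}$.

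Take four disjoint copies of the graph of Lemma \ref{lem-match}, one per color. Place the $g$ banks of each color on $g$ of the matchings in its copy. Unused edges are variables that occur in no clause. Every clause uses at most one bank per copy, so its variables form an induced matching.

Apply Lemma \ref{lem-embed} with $k=4q$ and $j=2k-1$. The number $n$ of points does not depend on $\Delta$, and we choose $\Delta=n2^n$. We have
$$kj=\Theta\Big(\frac{N\log L}{L}\Big),\qquad n\le I=2^{O(L)}=2^{o(N)}.$$
Put $\gamma=2^{-c_3L}$, with an absolute constant $c_3$ such that $\gamma n<1$. Then no point can be discarded. If the formula is satisfiable, then $Opt\le1$, and a solution has every point within distance $(n2^n)^{1/\tau}\le\Delta$. If it is not, no $k$ flats have this property. So checking the output decides satisfiability. The check takes time polynomial in $I$ and the output length.

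For (a), take $L=\Theta(N/\log^{40}N)$. Then $kj=O(\log^{41}N)$, so $2^{(kj)^c}=o(N)$ for $c\le1/50$. Moreover $kj\log(1/\gamma)/\log\log(1/\gamma)=O(N)$.

For (b), take $L=\Theta(\log N)$. Then $n$ and $1/\gamma$ are $(kj)^{O(1)}$, and $kj\log(kj)/\log\log(kj)=O(N)$.

In both cases we decide 3SAT in $2^{O(cN)+o(N)}$ time, with an absolute hidden constant. For small $c$ this contradicts randomized ETH.
\qed
\end{proof}

\begin{proposition}
\label{pro-sample}
Let $\gamma\le1/4$ be such that $n=kj/(2\gamma)$ is an integer. An algorithm that finds $(\epsilon,\gamma)$-solutions with probability $2/3$ must read more than $kj/(16\gamma)$ points in the worst case.
\end{proposition}
\begin{proof}
Take $kj$ independent Gaussian points in $\mathbb{R}^{j+1}$ and $n-kj$ copies of the origin, in random order. Then $Opt=0$, so a solution contains at least $kj/2$ of the Gaussian points. An unread Gaussian point lies on the output with probability zero. With at most $n/8$ reads, the expected number of Gaussian points found is at most $kj/8$. By Markov's inequality, the success probability is at most $1/4$.
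\qed
\end{proof}

\section{Extension to $L_\tau$ Sense Projective Clustering}
\label{sec-tau}

The restriction $\tau\le2$ was used only in the proof of Lemma \ref{lem-short}. We now remove it by growing a span greedily, in the manner of \cite{HV,SV}. This completes Theorems \ref{the-frame} and \ref{the-main} for all $\tau$.

\begin{proof}[of Lemma \ref{lem-short} for $\tau>2$]
Let $F$ be optimal for $C$, with cost $Z$. One special label asks for the affine hull of the first $j+1$ points, which handles $Z=0$. For $Z>0$, put
$$t_p=1+\Big\lfloor\frac{Nw_p\|p,F\|^\tau}{\epsilon Z}\Big\rfloor,\qquad e_p=\Big(\frac{t_p}{w_p}\Big)^{1/\tau},\qquad R=\Big(\frac{\epsilon Z}N\Big)^{1/\tau},\qquad r_p=Re_p.$$
Then $t_p\le2N/\epsilon$, $\|p,F\|\le r_p$, and $\sum_pw_pr_p^\tau\le(1+\epsilon)Z$. It suffices to describe a flat $G$ with $\|p,G\|\le(1+2\epsilon)r_p$ for all $p\in C$.

Take $a_0,\dots,a_j$ from Lemma \ref{lem-frame}. Let $A$ be their affine hull, and put $z_l=\pi_F(a_l)$ and $\hat R=\max_p\|p,A\|/e_p$. That lemma gives $\hat R\le(j+2)R$. From $Z\le\cost(C,A)\le(\hat R/R)^\tau(1+\epsilon)Z$ we get $\hat R\ge R/2$. The decoder can compute $\hat R$ and all $e_{a_l}$ from the frame, a maximizing point, and their integers $t_p$.

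Start with $V=A$. While some $p\in C$ has $\|p-\pi_V(\pi_F(p))\|>(1+\epsilon)r_p$, replace $V$ by $V'=\aff(V\cup\{p\})$. Since $p\in V'$, we have $\|p-\pi_{V'}(\pi_F(p))\|\le r_p$. Projections are affine maps, so Lemma \ref{lem-frame} gives
$$\epsilon r_p<\|\pi_{V'}(\pi_F(p))-\pi_V(\pi_F(p))\|\le r_p\sum_l\frac{\|\pi_{V'}(z_l)-\pi_V(z_l)\|}{r_{a_l}}.$$
By Pythagoras and Cauchy--Schwarz, $\sum_l\|z_l,V\|^2/r_{a_l}^2$ drops by more than $\epsilon^2/(j+1)$. It is initially at most $j+1$. So the final $V$ is spanned by $O(j^2/\epsilon^2)$ points of $C$.

The point $\pi_V(z_l)$ is within $r_{a_l}\le2\hat Re_{a_l}$ of $a_l$. Use the orthonormal coordinates on $V$ given by Gram--Schmidt on its spanning points. Round the coordinates of $\pi_V(z_l)-a_l$ to multiples of
$$\frac{\epsilon\hat Re_{a_l}}{(j+2)^2(1+\dim V)}.$$
This gives points $z_l'$ with $\|z_l'-\pi_V(z_l)\|\le\epsilon r_{a_l}/(j+2)$. Together they are specified by $O(j^3/\epsilon^2)$ integers of absolute value $\poly(j/\epsilon)$. The label stores these integers and the $t_p$ needed above, and the decoder returns $G=\aff\{z'_0,\dots,z'_j\}$. For $p\in C$ with frame coefficients $\alpha_l$,
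$$\Big\|p-\sum_l\alpha_lz_l'\Big\|\le\|p-\pi_V(\pi_F(p))\|+\sum_l|\alpha_l|\frac{\epsilon r_{a_l}}{j+2}\le(1+2\epsilon)r_p,$$
as required.
\qed
\end{proof}

\end{document}
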